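\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\DES}{\mathit{DES}}
\newcommand{\CFIR}{\mathit{CFIR}}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\keep}{\mathsf{keep}}
\newcommand{\xin}{x^{\mathrm{in}}}
\newcommand{\xout}{x^{\mathrm{out}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Simple Adaptive Procedures for Extensive-Form Correlated Equilibria:\\ Counterexamples and a General Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural way to learn correlated equilibria in an extensive-form game is to sample a strategy from the root down, with ordinary regret minimizers at the information sets. The ICFR algorithm (Celli et al.\ 2020) and the procedures of Zhang (2022) work this way, and they are stated to converge for any choice of regret minimizers. We show that these convergence theorems are false. In a two-player zero-sum game with four information sets, ICFR with multiplicative weights has a positive probability of staying bounded away from even the coarse correlated equilibria. A second game defeats regret matching, with or without inertia.

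We then prove the general theorem that these procedures aimed at. For every finite game of perfect recall, we construct a normal-form game whose correlated equilibria map exactly onto the forgiving correlated equilibria. A variation with polynomially many players and actions does the same for extensive-form correlated equilibria. Every procedure that learns correlated equilibria in normal-form games therefore extends to extensive-form games.
\end{abstract}

\section{Introduction}

An equilibrium concept is easier to believe in when players can reach it by following a simple rule. For correlated equilibria of normal-form games, such rules have long been known (Foster and Vohra 1997; Hart and Mas-Colell 2000; Blum and Mansour 2007). For two-player zero-sum games in extensive form, counterfactual regret minimization reaches Nash equilibrium by placing a normal-form learner at each information set, or infoset (Zinkevich et al.\ 2007).

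Two independent papers set out to combine these results. Celli et al.\ (2020) introduced ICFR as the first uncoupled no-regret dynamics converging to the extensive-form correlated equilibria of von Stengel and Forges (2008). Zhang (2022) gave a similar procedure, and another for the stronger \emph{forgiving} correlated equilibria, whose recommendations remain optimal after a player has disobeyed. In all three procedures, the actions sampled at earlier infosets decide which learner is consulted at later ones. Both papers state that any internal regret minimizer can be used.

This paper asks whether normal-form learning procedures really can be transferred to the extensive form in this generality. We find that they can, but that these three procedures fail to do it.

Theorem~\ref{thm:zerosum} gives a two-player zero-sum game in which ICFR has linear \emph{external} regret in self-play, with positive probability. Its average strategies then stay away from Nash equilibrium, so it loses a guarantee that plain counterfactual regret minimization has. The probability of missing equilibrium can be made arbitrarily close to one. Theorem~\ref{thm:four} gives a game without chance moves in which all three procedures fail. It covers regret matching, the Blum--Mansour algorithm built on regret matching, and the rule with inertia that Zhang uses. These results refute Theorem~2 of Celli et al.\ and Propositions~5.2 and~6.5 of Zhang. The cause is the same in each case: the payoff vector shown to a learner depends on the action that the learner has just sampled.

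Theorems~\ref{thm:fce} and~\ref{thm:efce} give the positive answer. We replace each player by a committee of agents who choose among continuation plans. The agents play an ordinary normal-form game, and its correlated equilibria yield exactly the equilibria we want. Because this is a reduction between games, it also applies to procedures that are guaranteed to converge only when everyone uses them. The original rule of Hart and Mas-Colell is of this kind (see Cahn 2004).

Convergent dynamics for these equilibria are known by other means. Farina et al.\ (2022), in the journal successor of the ICFR paper, compute fixed points in the framework of Gordon, Greenwald and Marks (2008). Morrill et al.\ (2021) use regret matching with time selection functions. Our counterexamples do not affect those algorithms, which prescribe how the mixed strategy is computed and do not take an arbitrary normal-form procedure as input. Zhang and Sandholm (2024) show that forgiving and extensive-form correlated equilibria have the same outcomes, and we use their construction in one direction of Theorem~\ref{thm:efce}. We know of no earlier counterexample to the three procedures.

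\section{Notation}

We mostly follow Zhang (2022). Games are finite, have perfect recall, and may have chance moves. At infoset $I$, player $P(I)$ chooses from a set $A(I)$ of at least two actions. There are $M$ infosets, each with at most $m$ actions. A pure strategy profile $s$ specifies an action $s(I)$ at every infoset.

Let $\Succ(I,a)$ be the set of infosets at which $P(I)$ can move next after playing $a$ at $I$. Let $\DES(I)$ consist of $I$ and all its descendants owned by $P(I)$. A \emph{plan} at $I$ specifies an action at each infoset of $\DES(I)$. We regard profiles, and plans at ancestors of $I$, as plans at $I$ by restriction. The plan $x|_{I\to b}$ is $x$ with its action at $I$ changed to $b$. A plan \emph{leads} from $I$ to $J\in\DES(I)$ if it takes all of the player's own actions on the way. A profile leads to $I$ if it does so from the start of the game.

If $I_1,\dots,I_n$ are the infosets of $P(I)$ that precede $I$, the \emph{signal history} at $I$ is
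\[
S(s,I)=(s(I_1),\dots,s(I_n),s(I)).
\]
The \emph{partial signal history} $S(s,I)_{-1}$ omits the last entry. We write $\sigma a$ for the sequence $\sigma$ followed by $a$. Let $K$ be the number of pairs consisting of an infoset and a signal history at that infoset.

The \emph{counterfactual value} $v_I(x,s)$ is the expected payoff that $P(I)$ collects at leaves below $I$ when she plays to reach $I$ and then follows $x$, while the other players follow $s$. Leaves that are not below $I$ count as zero. We write $v_I(x)$ when $s$ is understood. If $w(I,a)$ is the contribution of the leaves at which her last move is $a$ at $I$, then
\begin{equation}\label{eq:rec}
v_I(x)=w(I,x(I))+\sum_{J\in\Succ(I,x(I))}v_J(x).
\end{equation}

In repeated play, $s^t$ is the profile of round $t$, and $h^T$ is the empirical distribution of $s^1,\dots,s^T$.

\section{Correlating Signals}

A \emph{deviation plan} $d$ assigns an action to each infoset of a player and each signal history there. It turns a profile $s$ into the plan $d(s)$ that plays $d(J,S(s,J))$ at $J$. Below, $h$ is a distribution over profiles and expectations are over $s\sim h$.

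\begin{definition}[Forgiving Correlated Equilibrium]
The signal $h$ is an $\varepsilon$-forgiving correlated equilibrium if $\E[v_I(d(s))-v_I(s)]\le\varepsilon$ for every infoset $I$ and every deviation plan $d$ of $P(I)$.
\end{definition}

For $\varepsilon=0$ this is equivalent to Zhang's definition, which has a separate constraint for each signal history at $I$, because $d$ may obey after all histories but one. Zhang and Sandholm (2024) call it a behavioral correlated equilibrium.

\begin{definition}[Extensive-Form Correlated Equilibrium]
The signal $h$ is an $\varepsilon$-extensive-form correlated equilibrium if, for every $I$, every $a\in A(I)$ and every plan $x$ at $I$,
\[
\E\big[\one(s\text{ leads to }I,\ s(I)=a)\,(v_I(x)-v_I(s))\big]\le\varepsilon .
\]
\end{definition}

We omit $\varepsilon$ when it is zero. Every forgiving correlated equilibrium is an extensive-form correlated equilibrium. Each of those is a \emph{coarse correlated equilibrium}, in which no player gains by committing to a fixed strategy in advance. A player's \emph{external regret} after $T$ rounds is her total gain from replacing all her strategies by the best fixed one. If it is at least $cT$, then the distance from $h^T$ to all three sets is at least a constant multiple of $c$.

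In a normal-form game with payoffs $U_j$, a distribution over action profiles $\alpha$ is an \emph{$\varepsilon$-correlated equilibrium} if $\E[U_j(f(\alpha_j),\alpha_{-j})-U_j(\alpha)]\le\varepsilon$ for every player $j$ and every map $f$ from her action set to itself.

\section{From Global to Local Regrets}

\subsection{Tree Decomposition}

We need a slight extension of the decomposition of Zinkevich et al.\ (2007), in which a plan is handed down the tree and may be replaced at each infoset.

\begin{lemma}\label{lem:tele}
Let $x$ be a plan at $I$. For each $J$ to which $x$ leads from $I$, let $\xin_J$ and $\xout_J$ be plans at $J$. Suppose that $\xout_J(J)=x(J)$, and that $\xin_{J'}$ is the restriction of $\xout_J$ for every $J'\in\Succ(J,x(J))$. Then
\[
v_I(x)-v_I(\xin_I)=\sum_{J:\ x\text{ leads from $I$ to }J}\big(v_J(\xout_J)-v_J(\xin_J)\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, $v_I(x)-v_I(\xout_I)=\sum_{J\in\Succ(I,x(I))}(v_J(x)-v_J(\xin_J))$. Apply induction to each term.
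\end{proof}

Taking $\xin_J=x'$ and $\xout_J=x'|_{J\to x(J)}$ gives the usual one-shot decomposition
\begin{equation}\label{eq:oneshot}
v_I(x)-v_I(x')=\sum_{J:\ x\text{ leads from $I$ to }J}\big(v_J(x'|_{J\to x(J)})-v_J(x')\big).
\end{equation}
Following Zhang (2022), define the counterfactual internal regrets of $h$ by
\[
\CFIR(I,\sigma a,b)=\E\big[\one(S(s,I)=\sigma a)\,(v_I(s|_{I\to b})-v_I(s))\big].
\]

\begin{prop}\label{prop:cfir}
If every $\CFIR$ is at most $\varepsilon$, then $h$ is a $K\varepsilon$-forgiving correlated equilibrium.
\end{prop}

\begin{proof}
Apply \eqref{eq:oneshot} with $x=d(s)$ and $x'=s$. The history $S(s,J)$ determines whether $d(s)$ leads from $I$ to $J$ and what it plays there. So each pair of an infoset and a signal history contributes at most $\varepsilon$ in expectation.
\end{proof}

\subsection{Top-Down Procedures}

\begin{definition}[Top-Down Procedure]
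Each infoset has one learner for each \emph{context}, where the context is determined by the player's actions at her earlier infosets. In round $t$, the player visits her infosets from the root down and samples $s^t(I)$ from the learner of the current context. After the round, that learner receives the payoff vector
\[
u^t(b)=v_I(s^t|_{I\to b},s^t),\qquad b\in A(I).
\]
\end{definition}

In Zhang's main procedure, the context is the partial signal history. In ICFR (Celli et al.\ 2020, Equation~9 and Algorithm~1), there is one context for the case that $s^t$ leads to $I$, and one for each move at which $s^t$ can turn away from $I$. ICFR also sends zero vectors to the learners that were not consulted, which makes no difference below. In our examples, a player moves at most twice along any path and every infoset has two actions, so the two kinds of context coincide. Zhang's low memory procedure has these same contexts in the game of Section~\ref{sec:four}.

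Both papers argue that the local regrets vanish because each is handled by a regret minimizer. A learner with mixed actions $p^t$ can indeed keep $\sum_t p^t(a)(u^t(b)-u^t(a))$ small for every sequence of payoff vectors. The decompositions, however, need a bound on
\[
\sum_t \one(s^t(I)=a)\,(u^t(b)-u^t(a)).
\]
The two sums differ by a martingale when $u^t$ is independent of $s^t(I)$ given the past. Here it is not, since $s^t(I)$ selects the learners that act below $I$.

Both counterexamples use the same small decision problem. A player may \emph{pass} or \emph{bet}, and after betting she chooses between two bets. Her second infoset has an \emph{on-path learner}, consulted when she bets, and an \emph{off-path learner}, consulted when she passes. These learners see different rounds. Suppose that the off-path learner favors a bet that is currently better than passing, while the on-path learner favors one that is worse. Then the player regrets passing whenever she passes, and regrets betting whenever she bets. We will show that self-play can sustain this situation for a constant fraction of the time.

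\subsection{Local Learners}

With two actions, internal and external regret coincide. The \emph{lead} of an action is the sum, over the vectors that the learner has received, of its payoff minus that of the other action. An action with positive lead is the \emph{leader}. Payoff vectors lie in a fixed bounded set.

\begin{definition}[Following the Leader]
A learner with two actions \emph{follows the leader} if both of the following hold.
\begin{enumerate}
\item The leader always has positive probability.
\item There is a summable sequence $\gamma_T$ such that, after any history of fewer than $T$ vectors, an action with lead below $-T^{0.9}$ has probability at most $\gamma_T$.
\end{enumerate}
The learner is \emph{fully mixed} if both actions always have positive probability.
\end{definition}

The second condition is a quantitative form of the mean-based property of Braverman et al.\ (2018).

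\begin{prop}\label{prop:learners}
Multiplicative weights, with step size $n^{-1/2}$ in its $n$th round, follows the leader and is fully mixed. Regret matching follows the leader. The same statements hold for the Blum--Mansour algorithm built on each of them.
\end{prop}

\begin{proof}
For multiplicative weights, take $\gamma_T=\exp(-T^{0.4})$.

Regret matching plays in proportion to the positive parts of its regrets $R_1,R_2$ against its own mixed actions, and plays uniformly if neither is positive. These regrets are at most $O(\sqrt T)$ on every sequence, and $R_1-R_2$ is the lead of action 1. Each increment of $R$ is orthogonal to the current mixed action, so by induction $R$ is zero or has a positive entry. Both conditions follow.

The Blum--Mansour algorithm has two experts with mixed actions $q^1,q^2$. It plays a stationary distribution $p$ of the matrix with these rows and gives expert $j$ the vector $p_ju$. The lead $\ell$ of action 1 is the sum of its leads $\ell^1,\ell^2$ at the two experts. With multiplicative weights of step size $\eta$,
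\[
\frac{p_2}{p_1}=\frac{1+e^{-\eta\ell^2}}{1+e^{\eta\ell^1}}\le e^{-\eta\ell^1}+e^{-\eta\ell}.
\]
Here $\ell^2$ is an internal regret of the mixed actions, so it is at most $O(\sqrt T)$ on every sequence. Thus $\ell^1\ge\ell-O(\sqrt T)$, which proves the claim.

With regret matching, let $R^j$ be the regret vector of expert $j$. Stationarity gives $R^1_1+R^2_2=0$, and so $\ell=2R^1_1+R^2_1-R^1_2$. If $p_2=0$, then $R^1_2\le0<R^1_1$. Hence $R^2_2<0<R^2_1$ and $\ell>0$, which gives the first condition. If $\ell>T^{0.9}$ and $T$ is large, then $R^1_2<0$. Hence $R^1_1>0$ and $R^2_2<0$, and both experts play action 1.
\end{proof}

The rule of Hart and Mas-Colell (2000), which we call \emph{regret matching with inertia}, needs separate treatment. Take payoffs in $[0,1]$ and a constant $\mu>1$. After $n$ rounds, the \emph{live regret} $\rho_n$ is the total gain from replacing the current action by the other one in the rounds where it was played. The learner switches with probability $\rho_n^+/(\mu n)$. The \emph{frozen regret} $\bar\rho_n$ is the same quantity with the two actions exchanged. It starts at zero, is positive just after a switch, and does not change between switches. Therefore
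\begin{equation}\label{eq:frozen}
\bar\rho_n\ge0,\qquad \bar\rho_n-\rho_n=\text{the lead of the current action}.
\end{equation}
In particular, the leader always has positive probability. Also, the learner's total payoff is that of its current action minus $\bar\rho_n$, so it never exceeds that of the best fixed action.

\section{Failure of Convergence}

\subsection{A Two-Player Zero-Sum Game}

Chance flips a fair coin, which only player 2 sees. She chooses a bit $y$ after heads and a bit $z$ after tails. Player 1 sees nothing. She passes or bets, and after betting she chooses $b_1$ or $b_2$. Her payoffs are as follows, and player 2 receives their negatives.
\[
\begin{array}{lccl}
\toprule
&\text{heads}&\text{tails}&\text{expected payoff}\\
\midrule
\text{pass}&18y&10z&u_0=9y+5z\\
b_1&28-36y&2z&u_1=14-18y+z\\
b_2&-2+24y&-2z&u_2=-1+12y-z\\
\bottomrule
\end{array}
\]

\begin{theorem}\label{thm:zerosum}
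Let both players use the top-down procedure in this game. Suppose that all five learners follow the leader, and that all except possibly the off-path learner are fully mixed. There is a constant $c>0$ such that, with positive probability, both of the following hold for all large $T$.
\begin{enumerate}
\item Player 1 has external regret at least $cT$.
\item Her average strategy earns at least $c$ less than a best response against the average strategy of player 2.
\end{enumerate}
\end{theorem}

We track five leads. Let $G$ be the lead of betting at player 1's first infoset. Let $L$ and $E$ be the leads of $b_1$ at the on-path and off-path learners. Let $Y$ and $Z$ be the leads of $y=0$ and $z=0$. One round changes them as follows.
\[
\begin{array}{lccccc}
\toprule
\text{player 1}&G&L&E&Y&Z\\
\midrule
\text{bets }b_1&u_1-u_0&u_1-u_2&0&-18&1\\
\text{bets }b_2&u_2-u_0&u_1-u_2&0&12&-1\\
\text{passes, with $b_j$ off the path}&u_j-u_0&0&u_1-u_2&9&5\\
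\bottomrule
\end{array}
\]
The differences are
\[
u_1-u_0=14-27y-4z,\qquad u_2-u_0=-1+3y-6z,\qquad u_1-u_2=15-30y+2z.
\]

We first study a continuous limit, in the manner of Bena\"im, Hofbauer and Sorin (2005). A \emph{fluid path} assigns to each of the sixteen profiles $s$ a nonnegative nondecreasing function $n_s(\tau)$, with $\sum_sn_s(\tau)=\tau$. This is the time spent at $s$. The leads move from their initial values at the rates in the table. On any interval where a learner's lead is nonzero, no time may be spent at profiles in which that learner is consulted and does not choose its leader. Its choice is unrestricted when its lead is zero.

We write states as $(G,L,Y,Z)$, use the maximum norm, and put
\[
\xi=(0,\,-6.2,\,31.32,\,0).
\]

\begin{lemma}\label{lem:cycle}
There is $\eta>0$ such that every fluid path that starts within $\eta$ of $\xi$, with $E>0$, reaches $\lambda\xi$ before time $11$ for some $\lambda\in[1.009,1.03]$. Until then, the following hold.
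\begin{enumerate}
\item Player 1 passes for time at least $0.35$, and only while $y=0$.
\item She bets $b_2$ for time at least $5$.
\item $L\ge-45\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the region $D=\{L<0,\ Y>0,\ E>0\}$. There $y=0$, the on-path learner chooses $b_2$, and the off-path learner chooses $b_1$. Betting changes $G$ at rate $-1-6z<0$, and passing changes it at rate $14-4z>0$. So within $D$, $|G|$ falls at rate at least $1$ until it is zero, and then stays zero.

Suppose now that $G$ stays at zero in $D$. If $Z<0$, then $z=1$, bets and passes occur in the ratio $10:7$, and $Z$ rises at rate $25/17$. If $Z>0$, then $z=0$, the ratio is $14:1$, and $Z$ falls at rate $3/5$. So $Z$ also moves to zero and stays there.

A path that starts within $\eta$ of $\xi$ therefore has $G=Z=0$ after time $O(\eta)$. Keeping $Z=0$ requires five bets per pass. Each unit of betting time then raises $Y$ by $12+9/5=13.8$, and raises $L$ by between $15$ and $17$. Thus $L$ reaches zero after a betting time within $O(\eta)$ of $[6.2/17,\,6.2/15]$. At that moment $Y$ is within $O(\eta)$ of $[36.35,37.03]$. For small $\eta$, the state is $\lambda(0,0,36,0)$ with $\lambda\in[1.009,1.03]$. The elapsed time is less than $0.6$ and includes passing time at least $0.07$.

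The rest of the path is determined. After dividing times and states by $\lambda$, it is
\[
\begin{array}{clccl}
\toprule
&\text{player 1}&(y,z)&\text{duration}&\text{final }(G,L,Y,Z)\\
\midrule
1&b_1&(0,0)&2&(28,\ 30,\ 0,\ 2)\\
2&b_1&(1,0)&2&(2,\ 0,\ -36,\ 4)\\
3&b_2&(1,0)&3&(8,\ -45,\ 0,\ 1)\\
4&b_2&(0,0)&1&(7,\ -30,\ 12,\ 0)\\
5&b_2&(0,1)&1&(0,\ -13,\ 24,\ -1)\\
6&b_2\text{ and pass}&(0,1)&0.4\text{ and }0.28&(0,\ -6.2,\ 31.32,\ 0)\\
\bottomrule
\end{array}
\]
We check that there is no choice at the ties. At the start of row 1 we have $y=0$, so any betting makes $L$ positive, and no time is spent on $b_2$. Passing and betting $b_1$ both raise $G$ and $Z$. Hence $G$, $Z$ and $L$ become positive at once. At the end of each of rows 1 to 4, exactly one lead is zero. Its rate is nonzero and does not depend on the choice of its own learner, so it crosses zero. Row 6 takes place in $D$, where we have already determined the motion.

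The six rows take time $9.68\lambda$. Passing occurs only with $y=0$, so $E$ stays positive. The remaining claims can be read from the table.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zerosum}]
Call a time a \emph{checkpoint of scale $r$} if the state is within $\eta r$ of $r\xi$ and $E\ge r$.

\emph{Reaching a checkpoint.} From $\xi$, mix five bets $b_2$ with each pass, keeping $b_1$ off the path. Take $y=0$, and take $z=1$ in a fraction $9/34$ of both kinds of round. This keeps $G=Z=0$ and ends at $\lambda(0,0,36,0)$ with $\lambda>1$. These increments and those of rows 1 to 6 add up to a positive multiple of $(0,0,36,0)$. Rescaling them and adding rows 1 to 6 once more expresses $\xi$ as a nonnegative combination of increments. Passes have weight at least $0.28$ in this combination, and all of them have $y=0$ and $b_1$ off the path.

Multiply the weights by a large $r_0$, round them to integers, and play the profiles that many times. In the first pass, accept either choice of the off-path learner, at a cost of $O(1)$ in the state. Afterwards $b_1$ is its leader. The other learners are fully mixed, so this history has positive probability. It ends at a checkpoint $t_0$ of scale $r_0$, with $t_0\le Cr_0$ for an absolute constant $C$. We may take $C\ge11/0.009$.

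Given this history, with probability at least $1-5\sum_{t>t_0}\gamma_t$ no learner chooses an action with lead below $-t^{0.9}$ in any round $t>t_0$. This probability is positive for large $r_0$. We work on this event from now on.

\emph{Passing from one checkpoint to the next.} Let $t\le Cr$ be a checkpoint of scale $r$. Count how often each profile occurs during the next $11r$ rounds, and divide time, counts and leads by $r$. As $r\to\infty$, the result is uniformly within $o(1)$ of a fluid path that starts within $\eta$ of $\xi$ and has $E\ge1$. Indeed, the rescaled counts are $1$-Lipschitz after interpolation, and the initial leads are bounded. Any sequence of such plays thus has a uniformly convergent subsequence. Its limit is a fluid path because $((C+11)r)^{0.9}=o(r)$.

By Lemma~\ref{lem:cycle}, if $r$ is large, a checkpoint of scale $\lambda r$ occurs by time $t+11r\le C\lambda r$. The condition on $E$ holds because $E$ gains at least $15\cdot0.35\,r-o(r)$. So for large $r_0$ we obtain checkpoints $t_0<t_1<\cdots$ with scales satisfying
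\[
1.009\le r_{k+1}/r_k\le1.03,\qquad t_k\le Cr_k.
\]
The scales grow geometrically, so the approximation errors through time $t_{k+1}$ add up to $o(r_k)$.

\emph{Bounding the regret.} Let $t_k\le T<t_{k+1}$ with $k$ large. Since $\sum_{j<k}r_j\ge(r_k-r_0)/0.03$, there have been at least $11r_k$ passes with $y=0$. There have been $o(r_k)$ other passes, and $L\ge-47r_k$.

Compare player 1's play with always betting $b_1$. Each pass with $y=0$ contributes regret at least $10$. Each bet $b_2$ contributes the increment of $L$, and along a fluid path these contributions sum to the change in $\min(L,0)$. Her regret is therefore at least
\[
110r_k-47r_k-o(r_k)\ge60r_k.
\]
As $T\le(C+11)r_k$, this proves the first claim.

Against player 2's average strategy, $b_1$ earns $(L+E)/T\ge100r_k/T$ more than $b_2$. Player 1's average strategy gives $b_2$ probability at least $4r_k/T$. Moving this probability to $b_1$ proves the second claim.
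\end{proof}

\begin{corollary}
For learners as in Theorem~\ref{thm:zerosum} and any $\delta>0$, there is a two-player zero-sum game in which the following holds with probability at least $1-\delta$. For all large $T$, $h^T$ is bounded away from the extensive-form correlated equilibria, and the average strategies are bounded away from the Nash equilibria.
\end{corollary}

\begin{proof}
Let chance publicly select one of $n$ copies of the game, uniformly, and multiply all payoffs by $n$. Counterfactual values are unchanged, so the copies evolve as independent runs of the original game. For large $n$, at least one of them fails with probability at least $1-\delta$. Player 1 can deviate in that copy alone.
\end{proof}

\subsection{A Game That Defeats Regret Matching}\label{sec:four}

Our second game has four players, who move in turn without observing one another. Players 1, 2 and 3 are the \emph{drivers}, indexed modulo 3, and they play the cyclic game of Jordan (1993). Driver $i$ chooses $s_i\in\{+1,-1\}$. She earns $1$ if $s_i\ne s_{i-1}$ and $0$ otherwise. Player 4 can pass and earn $0.6$. If she bets, she then guesses $s_3$, earning $1$ for a correct guess and $0$ otherwise.

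We assume that, with positive probability, the drivers' first actions are not all equal. This holds for uniform initial play. For any other initial play it can be arranged by relabeling one driver's actions.

\begin{theorem}\label{thm:four}
Let all players use the top-down procedure in this game. Suppose that the drivers all follow the leader or all use regret matching with inertia, and that the on-path learner of player 4 is of either kind. Her other two learners are arbitrary. With positive probability, for every large $T$ there is a time $t\in[T,20T]$ at which her external regret is at least $t/100$. In particular, $h^T$ does not converge to the set of coarse correlated equilibria, even in probability.
\end{theorem}

Let $s_i(t)$ be driver $i$'s action in round $t$, and let $\ell_i(t)$ be her lead for $+1$ after that round. Then $\ell_i(t)=\ell_i(t-1)-s_{i-1}(t)$. Put $\varphi=(1+\sqrt5)/2$.

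\begin{lemma}\label{lem:jordan}
Suppose that the drivers' first actions are not all equal. Suppose also that each driver chooses her leader, if she has one, in every round $t\le T_0$, and in every later round with $|\ell_i(t-1)|>2t^{0.9}$. If $T_0$ is large enough, there are times $t_k$ with $t_{k+1}/t_k\to\varphi$ and the following properties for large $k$.
\begin{enumerate}
\item One driver has lead zero at $t_k$, and the drivers take this role in cyclic order.
\item A driver has $|\ell_i(t)|\le3t^{0.9}$ only in windows of length $O(t_k^{0.9})$ around her own times $t_k$. The other two drivers keep their actions fixed during such a window.
\item Along every third $k$, $\ell_1(t_k)/t_k$ alternates in sign, and its absolute value tends to $1/\varphi$.
\end{enumerate}
The implied constants do not depend on $T_0$.
\end{lemma}

\begin{proof}
Suppose that $\ell_i=0$ at time $t_k$ and that, up to a common sign, $\ell_{i+1}=-p_k<0$ and $\ell_{i-1}=q_k>0$. A direct check shows that this holds after round 2, with $p=q=2$.

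While driver $i-1$ plays $+1$, the lead $\ell_i$ falls by one per round. Driver $i$ therefore turns to $-1$, and then $\ell_{i+1}$ rises by one per round. Let $t_{k+1}$ be the time at which it reaches zero. As long as driver $i+1$ plays $-1$, the lead $\ell_{i-1}$ rises. The configuration thus repeats with $i+1$ in place of $i$ and with the signs reversed. Up to errors,
\[
t_{k+1}=t_k+p_k,\qquad p_{k+1}=p_k+q_k,\qquad q_{k+1}=p_k.
\]

Before $T_0$, the exact relations are $t_{k+1}-t_k=q_{k+1}\in\{p_k,p_k+2\}$ and $p_{k+1}=q_k+q_{k+1}$. So the sequences grow geometrically, and eventually
\begin{equation}\label{eq:fib}
1.5\le p_k/q_k\le1.7,\qquad |t_k-p_k-q_k|\le t_k/100.
\end{equation}
Now suppose that \eqref{eq:fib} holds with $t_k$ large, and let $w=2(3t_k)^{0.9}$. Driver $i$ can depart from the description above only in the first $w+1$ rounds, and driver $i+1$ only in the last $w+1$. Driver $i-1$ cannot depart from it, since $q_k\ge t_k/4$. The errors are therefore $O(t_k^{0.9})$.

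Apart from these errors, $t_k-p_k-q_k$ is conserved and $p_k/q_k$ is updated by $x\mapsto1+1/x$. This map contracts $[1.5,1.7]$ into its interior. Hence \eqref{eq:fib} persists, $p_k/q_k\to\varphi$, and $(p_k+q_k)/t_k\to1$. The three properties follow, the last because $p_k/t_k\to1/\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
We first show that the hypothesis of Lemma~\ref{lem:jordan} holds with positive probability. For any $T_0$, it holds through round $T_0$ with positive probability. Condition on such a history. If the drivers follow the leader, it continues to hold with probability at least $1-3\sum_{t>T_0}\gamma_t$.

Suppose instead that they use regret matching with inertia. Fix a driver $i$ with live regret $\rho_t$. The variables
\[
\tfrac12\mu t\,(s_i(t+1)-s_i(t))+s_i(t)\rho_t^+
\]
are martingale differences bounded by $(\mu+1)t$. Summation by parts bounds the sum of their first terms over any interval $[a,b]$ by $O(\mu b)$. By Azuma's inequality and a union bound, with probability tending to one as $T_0\to\infty$, all three drivers satisfy
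\begin{equation}\label{eq:azuma}
\Big|\sum_{t=a}^b s_i(t)\rho_t^+\Big|\le2b^{1.6}\qquad\text{for all }T_0<a\le b.
\end{equation}

Assume \eqref{eq:azuma}, and suppose that there is a first time $\theta>T_0$ at which some driver has a regret above $\theta^{0.9}$. By \eqref{eq:frozen}, the hypothesis of Lemma~\ref{lem:jordan} holds through round $\theta$. We may apply the lemma after extending the play beyond $\theta$ by choosing leaders.

Let $\Psi_t=(\rho_t^+)^2+\bar\rho_t^{\,2}$ for that driver $i$. In round $t$, only the regret of the action played changes, and it changes by $s_i(t)s_{i-1}(t)$. Convexity gives
\[
\Psi_t-\Psi_{t-1}\le2\rho_t^+s_i(t)s_{i-1}(t).
\]
For $T_0<t\le\theta$, \eqref{eq:frozen} shows that $\rho_t>0$ only if $|\ell_i(t)|\le t^{0.9}+1$. Such rounds lie in $O(\log\theta)$ windows, on each of which $s_{i-1}$ is constant. Before $T_0$, regret grows only at ties, so $\Psi_{T_0}=O(\log^2T_0)$. Now \eqref{eq:azuma} gives $\Psi_\theta=O(\theta^{1.6}\log\theta)$. For large $T_0$ this contradicts $\Psi_\theta>\theta^{1.8}$. So there is no such $\theta$, and the hypothesis of the lemma holds forever.

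Next consider player 4. Let $N_+$ and $N_-$ count her bets up to time $t$ in rounds with $s_3=+1$ and $s_3=-1$. We claim that she makes at most $\max(N_+,N_-)+o(t)$ correct guesses. For regret matching with inertia, this follows from \eqref{eq:frozen}.

If her on-path learner follows the leader, then almost surely it eventually chooses its leader whenever $|N_+-N_-|>t^{0.9}$. In each such bet, its payoff equals the increase in $\max(N_+,N_-)$. By Lemma~\ref{lem:jordan}, the sequence $s_3$ consists of $O(\log t)$ constant runs and $O(t^{0.9})$ other rounds. Each run contains $O(t^{0.9})$ bets with $|N_+-N_-|\le t^{0.9}$. This proves the claim. Her total payoff is thus at most
\begin{equation}\label{eq:payoff}
0.6\,t+\max(N_+,N_-)-0.6\,(N_++N_-)+o(t).
\end{equation}

We have $\ell_1(t)=-\sum_{\tau\le t}s_3(\tau)$, together with $(1+1/\varphi)/2>0.8$ and $\varphi^3<4.3$. So for large $T$ there are times $t<t'\le4.3t$ in $[T,20T]$ such that one value of $s_3$, say $+1$, has frequency at least $0.8$ at time $t$, and the other has frequency at least $0.8$ at time $t'$.

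Suppose that her average external regret is below $1/100$ throughout $[t,t']$. Her payoff at time $t$ is then at least $0.79t$, and \eqref{eq:payoff} forces $\max(N_+,N_-)\ge0.47t$. Since $N_-\le0.2t$, we get $N_+\ge0.47t>N_-$. In the same way, $N_->N_+$ at time $t'$. At some time $\tau$ in between, $N_+=N_-\ge0.47t\ge0.1\tau$. By \eqref{eq:payoff}, her payoff is then at most $0.58\tau+o(\tau)$, while always passing earns $0.6\tau$. This is a contradiction.

Finally, her regret changes by at most $1$ per round. So on the event just described, her average regret is at least $1/200$ at one of the times $\lceil T(1+j/1000)\rceil$ with $0\le j\le19000$. The number of these times does not grow with $T$, which rules out convergence in probability.
\end{proof}

The two theorems assert failure with positive probability, not with probability one. They do not cover learners that forget old leads, such as regret matching$^+$, in the positions where we require a learner to follow the leader.

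\section{Main Procedure}

From now on, payoffs lie in $[0,1]$, and hence so do counterfactual values.

In the counterexamples, a player discovers a good continuation off the path but loses it when she switches to that branch. We therefore let a learner choose a whole continuation plan and hand it down. Each later learner may keep the plan it inherits or replace it. Keeping the plan is one of its actions, so a learner without regret cannot do worse than the inherited plan. A separate learner is used for each inherited action, much as Foster and Hart (2023) improve on a forecast by conditioning on it.

\subsection{Procedure}

Fix a default profile $x^0$. The \emph{committee game} has one agent $(I,\sigma,k)$ for each infoset $I$, partial signal history $\sigma$ at $I$, and action $k\in A(I)$. There are $K$ agents. The agent's actions are $\keep$ and the pairs $(a,b)$ of distinct actions in $A(I)$. The pair $(a,b)$ means playing $b$ and continuing with the advice that would have followed the signal $a$.

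Given the agents' actions $\alpha$, we define a plan $\Run(I,\sigma,x)$ at $I$ for each incoming plan $x$, by recursion from the leaves. First, let $F(I,\sigma,a,b)$ be the plan that plays $b$ at $I$, equals $\Run(J,\sigma a,x^0)$ on $\DES(J)$ for each $J\in\Succ(I,b)$, and equals $x^0$ elsewhere. Then $\Run(I,\sigma,x)$ is computed in two steps.
\begin{enumerate}
\item Consult agent $(I,\sigma,x(I))$. The outgoing plan $x'$ is $x$ if the agent plays $\keep$, and is $F(I,\sigma,a,b)$ if it plays $(a,b)$. Output the action $c=x'(I)$ at $I$.
\item On $\DES(J)$ for $J\in\Succ(I,c)$, output $\Run(J,\sigma c,x')$. On $\DES(J)$ for each other successor $J$ of $I$, output $\Run(J,\sigma c,x^0)$.
\end{enumerate}

The profile $s=s(\alpha)$ is obtained by calling $\Run(I,\emptyset,x^0)$ at each infoset $I$ at which a player moves for the first time. These calls, and the calls reached from them through step 2 alone, are \emph{principal}. Each infoset $I$ has exactly one principal call, and its history is $S(s,I)_{-1}$. Write $\xin_I$ and $\xout_I$ for its incoming and outgoing plans. The agent consulted in this call is \emph{active} and has payoff $v_I(\xout_I,s)$. All other agents have payoff zero.

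This defines a finite normal-form game. The procedure is to play it repeatedly, with each player running a normal-form learning rule for each of her agents and playing her part of $s(\alpha)$. The next lemma shows that a player can compute her agents' payoff vectors from her own counterfactual values.

\subsection{Proof of Convergence}

\begin{lemma}\label{lem:indep}
Changing the action of agent $(I,\sigma,k)$ does not change whether it is active. If it is active, the change also leaves $\xin_I$, the plans $F(I,\sigma,a,b)$, and the strategies of the players other than $P(I)$ unchanged.
\end{lemma}

\begin{proof}
A call $\Run(J,\tau,\cdot)$ involves only agents in $\DES(J)$ whose histories begin with $\tau$. This proves the claims about $F$ and about the other players.

Suppose that the agent is active. Let $I_1,\dots,I_n$ be the ancestors of $I$, and write $\sigma=(\sigma_1,\dots,\sigma_n)$. We show by induction that the principal calls at $I_1,\dots,I_n,I$ keep their arguments after the change. This is clear for the first call. If it holds at $I_r$, the same agent is consulted there and takes the same action. If that action is $\keep$, the outgoing plan is unchanged. If it is $(a,b)$, then $b=\sigma_r$, and so $a\ne\sigma_r$. The outgoing plan then involves only agents whose histories have $a$ in position $r$, and our agent is not among them. In both cases the next call has the same arguments as before.

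So an active agent remains active, with the same incoming plan. Applying this to the reverse change shows that an inactive agent remains inactive.
\end{proof}

\begin{theorem}\label{thm:fce}
If $\alpha$ is drawn from an $\varepsilon$-correlated equilibrium of the committee game, then the distribution of $s(\alpha)$ is a $KMm\varepsilon$-forgiving correlated equilibrium. Conversely, every forgiving correlated equilibrium is the distribution of $s(\alpha)$ under some correlated equilibrium of the committee game.
\end{theorem}

\begin{proof}
Fix $I$, $\sigma$ and $a\ne b$, and let $B$ be the event $S(s,I)=\sigma a$. On $B$, the profile $s$ agrees with $F=F(I,\sigma,a,b)$ on $\DES(J)$ for every $J\in\Succ(I,b)$. Hence $v_I(s|_{I\to b})=v_I(F)$, and
\[
\CFIR(I,\sigma a,b)=\E\big[\one_B\,(v_I(F)-v_I(\xout_I))\big]+\E\big[\one_B\,(v_I(\xout_I)-v_I(s))\big].
\]

An active agent $(I,\sigma,k)$ produces the action $a$ exactly when it plays a pair ending in $a$, or plays $\keep$ with $k=a$. Consider the map that replaces these actions by $(a,b)$. By Lemma~\ref{lem:indep}, the gains from this map, summed over $k$, equal the first term. That term is therefore at most $m\varepsilon$.

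For the second term, Lemma~\ref{lem:tele} gives
\begin{equation}\label{eq:inherit}
v_I(\xout_I)-v_I(s)=\sum_{J\ne I:\ s\text{ leads from $I$ to }J}\big(v_J(\xin_J)-v_J(\xout_J)\big).
\end{equation}
Fix a strict descendant $J$ of $I$ that follows the action $a$. The event that $B$ occurs and $s$ leads from $I$ to $J$ is the event $S(s,J)_{-1}=\tau$, for one particular history $\tau$. The expected contribution of $J$ is thus the total gain of the agents $(J,\tau,k)$ from always playing $\keep$. This is at most $m\varepsilon$. Altogether $\CFIR(I,\sigma a,b)\le Mm\varepsilon$, and Proposition~\ref{prop:cfir} applies.

For the converse, draw $s$ from a forgiving correlated equilibrium. Let every agent at $I$ play $(a,s(I))$, where $a$ is the first action other than $s(I)$ in a fixed order. Then every call of $\Run$ outputs a restriction of $s$, so $s(\alpha)=s$. The plan $\xin_I$ is either $s$ or $x^0$, and $S(s,I)$ determines which. That history also determines an agent's action and whether it is active. Each action of an active agent has payoff $v_I(x^0)$ or $v_I(s|_{I\to b})$ for some $b$. Any map on the agent's actions can therefore be imitated at $I$ by a deviation plan, and so it gains nothing.
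\end{proof}

\begin{corollary}\label{cor:main}
Take any procedure whose empirical play converges to the set of correlated equilibria in every finite normal-form game. If the agents use it, then $h^T$ converges to the set of forgiving correlated equilibria, in the same sense.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:fce} to the empirical distribution of the agents' actions. The largest violation of the forgiving constraints tends to zero. It is a continuous function on a compact set, so the distance to its zero set also tends to zero.
\end{proof}

In particular, regret matching with inertia converges almost surely in the committee game, by the main theorem of Hart and Mas-Colell (2000). No stationary distribution has to be computed. Note also that our bound for a player used only the regrets of her own agents. If their rules have vanishing internal regret against arbitrary opponents, then her counterfactual internal regrets vanish however the other players behave.

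\subsection{Memory Usage}

The committee has one agent per signal history, as many as there are regret rows in Zhang's main procedure. This number can be exponential in the depth of an unbalanced tree. We do not claim a polynomial rate for forgiving correlated equilibria in such games.

\section{Low Memory Variation}

For extensive-form correlated equilibria, advice after a deviation need not be given. This allows a committee of polynomial size.

\subsection{Procedure}

The \emph{small committee game} has two kinds of agent.
\begin{enumerate}
\item An \emph{adviser} $(I,a,J)$, for $a\in A(I)$ and a strict descendant $J\in\DES(I)$, chooses an action in $A(J)$. Let $F(I,a,b)$ be the plan that plays $b$ at $I$ and plays the action of adviser $(I,a,J)$ at each such $J$.
\item A \emph{decider} $(I,k)$, for $k\in A(I)$, chooses $\keep$ or a pair $(a,b)\in A(I)^2$. Here $a=b$ is allowed.
\end{enumerate}
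There are at most $M^2m$ agents, each with at most $m^2+1$ actions.

The profile $s=s(\alpha)$ is built from the root down. A player's first infosets have incoming plan $x^0$. At an infoset $I$ with incoming plan $\xin_I$, decider $(I,\xin_I(I))$ is active. It sets $\xout_I$ to $\xin_I$ by playing $\keep$, or to $F(I,a,b)$ by playing $(a,b)$. We put $s(I)=\xout_I(I)$ and pass $\xout_I$ to the infosets in $\Succ(I,s(I))$. At infosets to which $s$ does not lead, it plays $x^0$.

An active decider at $I$ has payoff $v_I(\xout_I,s)$. Adviser $(I,a,J)$ is active if $s$ leads to $I$ and $s(I)=a$. Its payoff is then $v_J(F(I,a,a),s)$. Inactive agents have payoff zero. All payoff vectors can be computed in polynomial time.

\subsection{Convergence Results}

\begin{theorem}\label{thm:efce}
If $\alpha$ is drawn from an $\varepsilon$-correlated equilibrium of the small committee game, then the distribution of $s(\alpha)$ is a $2Mm\varepsilon$-extensive-form correlated equilibrium. Conversely, every extensive-form correlated equilibrium arises from a correlated equilibrium of the small committee game, up to the actions at infosets to which the profile does not lead.
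\end{theorem}

\begin{proof}
Whether $s$ leads to $I$, and the plan $\xin_I$, depend only on agents whose first index is a strict ancestor of $I$. The action $s(I)$ depends in addition only on the deciders at $I$. So no agent can change whether it is active, and a decider cannot change the plans among which it chooses. No agent affects another player's strategy.

Fix $I$, $a$ and a plan $x$ at $I$, and put $F=F(I,a,x(I))$. Let $B$ be the event that $s$ leads to $I$ and $s(I)=a$. Write
\[
v_I(x)-v_I(s)=\big(v_I(x)-v_I(F)\big)+\big(v_I(F)-v_I(\xout_I)\big)+\big(v_I(\xout_I)-v_I(s)\big).
\]
Multiply by $\one_B$ and take expectations.

By \eqref{eq:oneshot}, the first term is a sum of gains of advisers $(I,a,J)$ from always playing $x(J)$. It is at most $M\varepsilon$. The second term is the total gain of the deciders at $I$ from replacing each action that produces $a$ by $(a,x(I))$. It is at most $m\varepsilon$. The third term expands as in \eqref{eq:inherit}. For $J$ following the action $a$ at $I$, the event that $B$ occurs and $s$ leads from $I$ to $J$ is just the event that $s$ leads to $J$. So $J$ contributes the gain of its deciders from always playing $\keep$, and the third term is at most $(M-1)m\varepsilon$. The total is at most $2Mm\varepsilon$.

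For the converse we use the construction in Theorem~3.2 of Zhang and Sandholm (2024). It turns any extensive-form correlated equilibrium into a forgiving one, changing actions only at infosets to which the profile does not lead. Draw $s$ from this forgiving equilibrium. Let each decider at $I$ play $(s(I),s(I))$. Let adviser $(I,a,J)$ play $s(J)$ if $s$ leads to $I$ and $s(I)=a$, and play $x^0(J)$ otherwise.

Then $s(\alpha)$ agrees with $s$ wherever $s$ leads. Consider a decider at $J$ or an adviser $(I,a,J)$. Its action and whether it is active are functions of $S(s,J)$. When it is active, its payoff is $v_J(s)$, and any other action would give $v_J(s|_{J\to b})$ or $v_J(x^0|_{J\to b})$ for some $b$. Every map on its actions can thus be imitated at $J$ by a deviation plan, and so it gains nothing.
\end{proof}

The proof of Corollary~\ref{cor:main} now applies to the small committee game. Every normal-form procedure that converges to correlated equilibria gives one that converges to extensive-form correlated equilibria. If it needs a number of rounds polynomial in the numbers of players and actions and in $1/\varepsilon$, then the resulting procedure needs a number of rounds polynomial in $M$, $m$ and $1/\varepsilon$.

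\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bena\"im, M., J.~Hofbauer and S.~Sorin. 2005. Stochastic approximations and differential inclusions. \emph{SIAM Journal on Control and Optimization} 44.

Blum, A. and Y.~Mansour. 2007. From external to internal regret. \emph{Journal of Machine Learning Research} 8.

Braverman, M., J.~Mao, J.~Schneider and S.~M.~Weinberg. 2018. Selling to a no-regret buyer. \emph{ACM Conference on Economics and Computation}.

Cahn, A. 2004. General procedures leading to correlated equilibria. \emph{International Journal of Game Theory} 33.

Celli, A., A.~Marchesi, G.~Farina and N.~Gatti. 2020. No-regret learning dynamics for extensive-form correlated equilibrium. \emph{NeurIPS}. Numbering as in arXiv:2004.00603.

Farina, G., A.~Celli, A.~Marchesi and N.~Gatti. 2022. Simple uncoupled no-regret learning dynamics for extensive-form correlated equilibrium. \emph{Journal of the ACM} 69.

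Foster, D.~P. and S.~Hart. 2023. ``Calibeating'': beating forecasters at their own game. \emph{Theoretical Economics} 18.

Foster, D.~P. and R.~V.~Vohra. 1997. Calibrated learning and correlated equilibrium. \emph{Games and Economic Behavior} 21.

Gordon, G.~J., A.~Greenwald and C.~Marks. 2008. No-regret learning in convex games. \emph{ICML}.

Hart, S. and A.~Mas-Colell. 2000. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica} 68.

Jordan, J.~S. 1993. Three problems in learning mixed-strategy Nash equilibria. \emph{Games and Economic Behavior} 5.

Morrill, D., R.~D'Orazio, M.~Lanctot, J.~R.~Wright, M.~Bowling and A.~Greenwald. 2021. Efficient deviation types and learning for hindsight rationality in extensive-form games. \emph{ICML}.

von Stengel, B. and F.~Forges. 2008. Extensive-form correlated equilibrium: definition and computational complexity. \emph{Mathematics of Operations Research} 33.

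Zhang, B.~H. and T.~Sandholm. 2024. On the outcome equivalence of extensive-form and behavioral correlated equilibria. \emph{AAAI}. arXiv:2402.05245.

Zhang, H. 2022. A simple adaptive procedure converging to forgiving correlated equilibria. arXiv:2207.06548.

Zinkevich, M., M.~Johanson, M.~Bowling and C.~Piccione. 2007. Regret minimization in games with incomplete information. \emph{NeurIPS}.

\endgroup
\end{document}
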